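# A short proof for symbolwise MAP over multiple deletion channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random binary sequence of known length $n$ is sent through $t$ independent i.i.d. deletion channels. Srinivasavaradhan, Du, Diggavi and Fragouli proved that the posterior probabilities of all the input bits, given the $t$ outputs, can be computed exactly in $O(2^t n^{t+2})$ arithmetic operations. Their proof uses the infiltration product of words, and later derivations use forward–backward inference on a hidden Markov model. We give a proof that uses neither. One bijection and the distributive law show that each posterior is the ratio of an entry of $M^{i-1}M_1M^{n-i}$ to the same entry of $M^n$, where $M=M_0+M_1$ and $M_0,M_1$ are sparse $0/1$ matrices read off from the outputs. Evaluating this ratio naively already meets the bound. The same formula extends to arbitrary independent priors on the bits and recovers the known sharper bound of $O(tn^{t+1})$ operations.

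**Index Terms:** Deletion channels, trace reconstruction, symbolwise MAP, Parikh matrices.

## I. Introduction

An output of a deletion channel, called a *trace*, does not reveal which input positions its symbols came from. This makes several traces of the same input hard to combine. Trace reconstruction [2] studies the number of traces required to recover the input. When only a few are available, as in DNA sequencing and storage, one can instead ask for the posterior distribution of each input bit. These posteriors determine the symbolwise maximum a posteriori (MAP) estimate.

Srinivasavaradhan, Du, Diggavi and Fragouli [1] showed that the posteriors can be computed in polynomial time for any fixed number of traces. This note gives a short, self-contained proof of their theorem.

**Problem formulation.** A random sequence $X\in\{0,1\}^n$, with $n$ known, is the input to $t$ channels. Each channel deletes each symbol with probability $\delta$, and all deletions are independent of one another and of $X$. Write $Y=(Y^1,\dots,Y^t)$ for the traces. Given an observation $y=(y^1,\dots,y^t)$, the task is to compute $\Pr(X_i=1\mid Y=y)$ for every $i$.

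Two conventions apply throughout.

- We assume $\Pr(Y=y)>0$, so that the posteriors are defined.
- As in [1], an arithmetic operation has unit cost. The constants in our $O(\cdot)$ bounds depend on neither $n$ nor $t$.

**Contributions.**

- In Section III we give a short proof of the main result of [1].

  **Theorem 1** ([1, Theorem 2]). *If the bits $X_i$ are i.i.d. $\mathrm{Ber}(1/2)$ and $\Pr(Y=y)>0$, then all $n$ posteriors $\Pr(X_i=1\mid Y=y)$ can be computed exactly in $O(2^tn^{t+2})$ operations.*

- In Section IV we show that the same argument reaches the sharper bound known from trellis decoding [9].

  **Theorem 2.** *If the bits $X_i\sim\mathrm{Ber}(p_i)$ are independent, the $p_i\in[0,1]$ are given, and $\Pr(Y=y)>0$, then all $n$ posteriors can be computed exactly in $O(tn^{t+1})$ operations.*

  The case $t=1$ is the single-trace result [1, Theorem 1].

**Tools and techniques.** We count subsequences by multiplying matrices, an idea from combinatorics on words. For one trace, our matrices are Şerbănuţă's extension [12] of the Parikh matrices of Mateescu, Salomaa, Salomaa and Yu [11]. For several traces they are Kronecker products of these, as in Schützenberger's construction for the pointwise product of rational series [13]. Summing over words by adding the matrices of the letters is the usual transfer-matrix method. Finding a marginal by fixing one variable and recomputing a sum is also standard. The proofs below invoke no result from these sources.

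**More related work.** We know of two earlier routes to Theorem 1.

The proof in [1] expands a product of subsequence counts using the infiltration product (Lemma 2 there). It sums each resulting term over the inputs with a second counting identity (Lemma 3 there). It then interprets the infiltration coefficients as path counts in an edit graph and extracts them from forward and reverse generating polynomials.

The second route is the closest to ours. It describes the channel by a hidden Markov model, following Bahl and Jelinek [4] or Davey and MacKay [5], and applies the BCJR algorithm [3]. Versions for several traces are due to Sakogawa and Kaneko [6], Lenz, Maarouf et al. [7], [8], and Srinivasavaradhan, Gopi, Pfister and Yekhanin [9]. The last of these obtains $O(tn^{t+1})$. In this approach one defines states and branch probabilities, factors a joint probability into past, present and future by the Markov property, derives forward and backward recursions, and combines their outputs.

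Our matrices are essentially one section of such a trellis with its weights erased. Three observations let us drop the rest of that derivation.

1. All deletion patterns that produce $y$ are equally likely, so counting replaces the probabilistic model and its branch weights.
2. The event $X_i=1$ is imposed by changing one factor in a product, so no conditional independence statement or state posterior is needed.
3. The bound in Theorem 1 allows the product to be recomputed for each $i$, so there is no backward recursion or combining step.

The contribution is this shorter proof. We claim no improvement in running time over [9], and the trellis papers also cover insertions and substitutions, which we do not. Nouri [10] recently proposed an iterative method with cost quadratic in $t$. Its stated guarantee assumes convergence to a consensus, whereas the theorems above need no such condition.

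**Paper organization.** Section II defines the matrices. Section III proves Theorem 1, and Section IV proves Theorem 2. Section V works through an example, and Section VI concludes.

## II. Notation and Tools

**Basic notation.** We write $[t]=\{1,\dots,t\}$. The length of a sequence $f$ is $|f|$, and $fa$ is $f$ followed by the bit $a$. The prefixes of $f$ include the empty sequence and $f$ itself.

**Deletion patterns.** A *deletion pattern* is a list $(\mathcal S_1,\dots,\mathcal S_n)$ of subsets of $[t]$, where $\mathcal S_k$ is the set of channels that retain the $k$th input bit. On input $x$, the traces start empty, and at step $k$ the bit $x_k$ is appended to the traces indexed by $\mathcal S_k$.

**Prefix matrices.** Let $\mathcal P$ be the set of tuples $u=(u^1,\dots,u^t)$ in which each $u^l$ is a prefix of $y^l$. It contains $y$ and the tuple $e$ of empty sequences.

**Definition 1.** For $a\in\{0,1\}$, let $M_a$ be the matrix with rows and columns indexed by $\mathcal P$ and entries

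$$
M_a(u,v)=\begin{cases}1&\text{if } v^l\in\{u^l,\ u^la\}\text{ for every } l\in[t],\\ 0&\text{otherwise.}\end{cases}
$$

Put $M=M_0+M_1$. For any matrix $A$ indexed by $\mathcal P$, write $\langle A\rangle$ for the entry $A(e,y)$.

## III. Symbolwise MAP for the $t$-trace deletion channel

We prove Theorem 1 by giving a formula for the posteriors and then counting the operations needed to evaluate it.

**Step 1: A formula for the posteriors.**

**Theorem 3.** *If $X$ is uniform on $\{0,1\}^n$ and $\Pr(Y=y)>0$, then for every $i\in[n]$,*

$$
\Pr(X_i=1\mid Y=y)=\frac{\langle M^{i-1}M_1M^{n-i}\rangle}{\langle M^n\rangle}. \tag{1}
$$

*Proof.* Fix $x\in\{0,1\}^n$. By the definition of matrix multiplication, $\langle M_{x_1}\cdots M_{x_n}\rangle$ counts the chains $e=u_0,u_1,\dots,u_n=y$ in $\mathcal P$ in which $u_k$ arises from $u_{k-1}$ by appending $x_k$ to some set of coordinates, possibly empty.

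These chains correspond bijectively to the deletion patterns that turn $x$ into $y$. Given a chain, let $\mathcal S_k$ be the set of coordinates that grow at step $k$. Given a pattern, let $u_k$ be the output after $k$ steps, which lies in $\mathcal P$ because later steps only append symbols.

Every such pattern makes $m=\sum_l|y^l|$ retentions and $nt-m$ deletions. Its probability is therefore $\kappa=(1-\delta)^m\delta^{nt-m}$ (with $0^0=1$), which does not depend on $x$. Hence

$$
\Pr(Y=y\mid X=x)=\kappa\,\langle M_{x_1}\cdots M_{x_n}\rangle. \tag{2}
$$

Multiply (2) by $2^{-n}$ and sum, first over all $x$ and then over those with $x_i=1$. By the distributive law,

$$
\Pr(Y=y)=2^{-n}\kappa\,\langle M^n\rangle,\qquad
\Pr(X_i=1,\,Y=y)=2^{-n}\kappa\,\langle M^{i-1}M_1M^{n-i}\rangle .
$$

Dividing gives (1). $\square$

**Step 2: Evaluating the formula.**

*Proof of Theorem 1.* If some trace has length $n$, then $X$ equals that trace and we are done. Otherwise $|\mathcal P|=\prod_l(|y^l|+1)\le n^t$.

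Each row of $M_a$ has at most $2^t$ nonzero entries. Multiplying a row vector by $M_0$, $M_1$ or $M$ therefore costs $O(2^tn^t)$ operations. Starting from the indicator vector of $e$, each of the $n$ numerators in (1) takes $n$ such multiplications, and so does the common denominator. The total is $(n+1)\,n\cdot O(2^tn^t)=O(2^tn^{t+2})$. $\square$

Algorithm 1 records the computation. It does not need to know $\delta$.

> **Algorithm 1: Posteriors from $t$ traces with uniform priors**
>
> 1. If some trace has length $n$, return its bits.
> 2. For $i=0,1,\dots,n$:
>    - Set $r$ to the indicator row vector of $e$.
>    - For $k=1,\dots,n$, replace $r$ by $rM_1$ if $k=i$, and by $rM_0+rM_1$ otherwise.
>    - Set $N_i=r(y)$.
> 3. Return $N_1/N_0,\dots,N_n/N_0$.

*Implementation notes.* Locating the nonzero entries fits within the same bound. Store $u$ at the mixed-radix address with digits $|u^1|,\dots,|u^t|$, so that extending coordinate $l$ adds a fixed offset. The coordinates that can be extended by $a$ are found in $O(t)$ steps, and all subset sums of their offsets are listed in $O(2^t)$ steps.

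The vector entries are computed by additions alone. Each counts pairs consisting of a partial input and a partial deletion pattern, so it is an integer of size at most $2^{(t+1)n}$.

## IV. Symbolwise MAP with non-uniform priors

Theorem 1 does not depend on this section. Here we allow general independent priors and apply two known savings. Reusing partial products is the forward–backward algorithm [3], viewed as in McEliece's notes [14]. Updating one trace at a time is the idea behind the trellis of [9].

*Proof of Theorem 2.* Put $W_k=(1-p_k)M_0+p_kM_1$. Identity (2) does not involve the prior. Multiplying it by $\prod_k\Pr(X_k=x_k)$ and summing as before gives

$$
\Pr(X_i=1\mid Y=y)=\frac{p_i\,\langle W_1\cdots W_{i-1}\,M_1\,W_{i+1}\cdots W_n\rangle}{\langle W_1\cdots W_n\rangle}. \tag{3}
$$

As in Step 2, we may assume $|\mathcal P|\le n^t$.

Let $r_k$ be row $e$ of $W_1\cdots W_k$, and let $c_k$ be column $y$ of $W_{k+1}\cdots W_n$, where an empty product is the identity. Then $r_k=r_{k-1}W_k$ and $c_{k-1}=W_kc_k$, and (3) equals $p_i\,r_{i-1}M_1c_i/r_n(y)$. All the posteriors thus require $O(n)$ multiplications of a vector by $M_0$ or $M_1$, and $O(n^{t+1})$ further operations.

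Next, define $M_{a,l}$ in the same way as $M_a$, but allow only coordinate $l$ to change. Then

$$
M_a=M_{a,1}M_{a,2}\cdots M_{a,t}.
$$

Indeed, a chain contributing to the $(u,v)$ entry on the right must be at $(v^1,\dots,v^l,u^{l+1},\dots,u^t)\in\mathcal P$ after $l$ steps. This single chain contributes $1$ exactly when $M_a(u,v)=1$.

Each $M_{a,l}$ has at most $2n^t$ nonzero entries, so multiplying a vector by $M_a$ on either side costs $O(tn^t)$. The total is $O(tn^{t+1})$. $\square$

**A remark on sequencewise ML.** Let $\binom{x}{f}$ be the number of occurrences of $f$ as a subsequence of $x$. The number of patterns that turn $x$ into $y$ is $\prod_l\binom{x}{y^l}$. The bijection in Step 1 therefore gives

$$
\mathbb E\prod_{l=1}^t\binom{X}{y^l}=\langle W_1\cdots W_n\rangle
\qquad\text{for independent } X_k\sim\mathrm{Ber}(p_k).
$$

The left side is the relaxed maximum-likelihood (ML) objective of [1, Theorems 4 and 5]. It can thus be evaluated at any $p$ in polynomial time for fixed $t$, although this does not give an efficient way to maximize it.

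The equivalence stated in those theorems follows by the usual averaging argument. An average is at most the maximum, and $p\in\{0,1\}^n$ yields every point mass, so the relaxed and discrete maxima agree. Every sequence of positive probability under a maximizing $p$ must then attain the discrete maximum.

## V. Numerical example

Take $n=3$, uniform priors, and the traces $y^1=1$ and $y^2=10$. List $\mathcal P$ by prefix lengths in the order $(0,0),(0,1),(0,2),(1,0),(1,1),(1,2)$. For a row vector $z=(z_1,\dots,z_6)$, Definition 1 gives

$$
\begin{aligned}
zM_0&=(z_1,\ z_2,\ z_2+z_3,\ z_4,\ z_5,\ z_5+z_6),\\
zM_1&=(z_1,\ z_1+z_2,\ z_3,\ z_1+z_4,\ z_1+z_2+z_4+z_5,\ z_3+z_6).
\end{aligned}
$$

The four runs of Algorithm 1 start from $(1,0,0,0,0,0)$ and proceed as follows.

| $i$ | Product | After one factor | After two factors | $N_i$ |
|---|---|---|---|---|
| 0 | $MMM$ | $(2,1,0,1,1,0)$ | $(4,4,1,4,6,1)$ | 9 |
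| 1 | $M_1MM$ | $(1,1,0,1,1,0)$ | $(2,3,1,3,5,1)$ | 8 |
| 2 | $MM_1M$ | $(2,1,0,1,1,0)$ | $(2,3,0,3,5,0)$ | 5 |
| 3 | $MMM_1$ | $(2,1,0,1,1,0)$ | $(4,4,1,4,6,1)$ | 2 |

The posteriors are $8/9$, $5/9$ and $2/9$. As a direct check, the possible inputs are $010$, $100$, $101$ and $110$. They produce $y$ through $1$, $2$, $2$ and $4$ deletion patterns respectively, which gives the same three values.

## VI. Conclusions

Up to a constant, the likelihood of $t$ deletion traces is one entry of a product of sparse matrices, with one factor for each input bit. Summing over a bit adds two matrices, and fixing a bit selects one of them. This proves the $O(2^tn^{t+2})$ bound of [1] for uniform priors. Evaluating the same products more economically gives the $O(tn^{t+1})$ bound for all independent priors.
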